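# How Many Conjugate Gradient Iterations Does the Sparse Symmetric Secant Update Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steihaug proved that one preconditioned conjugate gradient (PCG) iteration per update preserves the local superlinear convergence of the sparse symmetric secant method. We determine what this truncation costs when the Hessian has $N$ diagonal blocks of a common structure, with worst-case preconditioned condition number $\kappa>2$. The exact update tolerates an initial matrix error per block that is independent of $N$. With $\ell$ PCG iterations, the tolerated error is of order
$$\min\{1,\gamma^\ell/\sqrt N\},\qquad \gamma=\frac{\sqrt{\kappa-1}+1}{\sqrt{\kappa-1}-1}.$$
This order is sharp for every such structure if the steps may be inexact, however small the positive tolerances. With exact steps it is sharp for an explicit structure for each integer $\kappa\geqslant3$. In these cases $\log N/(2\log\gamma)+O(1)$ iterations are necessary and sufficient to retain a convergence region independent of $N$. The number $\kappa-1$ comes from a bound for conjugate gradient runs that fail to damp some eigencomponent.

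**1. Introduction.** Let $f:\mathbf R^n\to\mathbf R$ be a smooth function whose Hessian $H(x)$ vanishes outside a symmetric index set $K$ containing the diagonal. Let $Z$ be the operator that sets the entries of a matrix outside $K$ to zero. We consider the following method for minimizing $f$.

> Given $x_0$ and a symmetric $B_0=Z(B_0)$
> FOR $k=0,1,\ldots$ DO
>   Choose $s_k$ so that $r_k=B_ks_k+\nabla f(x_k)$ satisfies $\|r_k\|\leqslant\theta_k\|\nabla f(x_k)\|$
>   Put $x_{k+1}=x_k+s_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$
>   Put $B_{k+1}=B_k+Z(u_ks_k^T+s_ku_k^T)$.

Unmarked norms are Euclidean or spectral. The steps are called exact if $\theta_k=0$. Dropping the index $k$, we obtain the least-change update of Marwil [13] and Toint [19] when $u$ solves
$$Gu=b,\qquad b=y-Bs,\quad G=D+Z(ss^T),\quad D=\operatorname{diag}\Big(\sum_{j:(i,j)\in K}s_j^2\Big).\tag{1.1}$$
We call this the exact update. Steihaug [18] proposed to take for $u$ the $\ell$th PCG iterate for (1.1), with preconditioner $D$ and starting vector zero. We call the resulting method QN($\ell$). If PCG terminates earlier, its solution is used. Arithmetic is exact throughout.

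Let $\kappa(K)$ be the least $\kappa$ for which
$$(2/\kappa)D\preceq G\preceq2D\quad\text{for all }s.\tag{1.2}$$
By [18, Theorem 2.3], $\kappa(K)$ is at most the largest number of entries in a row of $K$. By [18, Theorem 3.3], QN($\ell$) converges superlinearly for every $\ell\geqslant1$ near a nonsingular stationary point $x_*$. The hypotheses are a Hölder condition on the Hessian, $1>\theta\geqslant\theta_k\to0$, and smallness of $\|x_0-x_*\|$ and $\|B_0-H(x_*)\|_F$.

The last condition is restrictive in large problems, because the Frobenius norm accumulates the errors of all rows. Suppose that $K$ consists of $N$ diagonal copies of a structure $K_0$ of order $d$, so that $\kappa(K)=\kappa(K_0)$. Denote blocks by superscripts, and put
$$\|E\|_b=\max_j\|E^j\|_F.$$
This is within a factor $\sqrt d$ of the spectral norm. The exact update treats the blocks independently, so it needs only $\|B_0-H(x_*)\|_b$ to be small. We ask whether Steihaug's theorem can be strengthened in the same way.

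For fixed $\ell$ and $\kappa=\kappa(K_0)>2$ it cannot, because the inner products in PCG couple the blocks. Put
$$\gamma=\frac{\sqrt{\kappa-1}+1}{\sqrt{\kappa-1}-1}.\tag{1.3}$$
We show that, for a Hessian that is Lipschitz at $x_*$, the Frobenius condition can be replaced by smallness of
$$\|B_0-H(x_*)\|_b+\gamma^{-\ell}\|B_0-H(x_*)\|_F .$$
We then construct examples, with $f(x)=\frac12\|x\|^2$, in which the first term is arbitrarily small and the second is bounded. In them QN($\ell$) multiplies the error by any prescribed factor, while the exact update with exact steps divides it by that factor in two steps. The examples use either the structure $K_0$ and arbitrary positive $\theta_k$, or exact steps and $K_0$ bordered by one full row and column.

Besides [18], the closest work is that of Steihaug [17] on truncated iterated projections and of Dennis and Walker [5] on inaccurate secant conditions. These papers prove convergence results. We know of no earlier lower bound on the number of inner iterations.

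Our convergence proof follows Broyden, Dennis and Moré [2] in a different norm. Rates of the form $(C/\sqrt k)^k$ were obtained for dense methods in [10], [11], [16], and we use the same averaging argument. The slow convergence example of Liu, Li and Wen [12] concerns the Q-order of dense BFGS. For the classical theory of conjugate gradients see [4], and for its treatment by potential theory see [1]. That the method can amplify single eigencomponents is known, for example from partial least squares [3]. What we need is the sharp exponential price of such an amplification.

Section 2 establishes that price. Section 3 contains the convergence theorem, and Section 4 the examples.

**2. Basic Properties of the Truncated Update.** Let $\mathcal S$ be the space of symmetric matrices with structure $K$, with the Frobenius inner product. For a given $s$ define
$$U(u)=Z(us^T+su^T),\qquad \mathcal TE=\mathcal T_sE=U(D^+Es)\quad(E\in\mathcal S),$$
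where $D^+$ is the pseudoinverse. The operator $\mathcal T$ acts on each block separately. It is unchanged when a block of $s$ is multiplied by a nonzero number.

**LEMMA 2.1.** *The operator $\mathcal T$ is selfadjoint, with spectrum in $\{0\}\cup[2/\kappa,2]$. Let $M\in\mathcal S$ satisfy $Ms=y$, and put $E=B-M$. Then $\ell$ PCG iterations give*
$$B_+-M=p(\mathcal T)E,\tag{2.1}$$
*where $p$ minimizes $\|p(\mathcal T)E\|_F$ among polynomials of degree at most $\ell$ with $p(0)=1$.*

*Proof.* We have $U(u)s=Gu$ and $\langle U(u),F\rangle=2u^TFs$ for $F\in\mathcal S$. Hence
$$\langle\mathcal TE,F\rangle=2(Es)^TD^+(Fs),\qquad \mathcal TU(u)=U(D^+Gu).\tag{2.2}$$
Thus $\mathcal T$ is selfadjoint and positive semidefinite. If $\mathcal TF=\lambda F\neq0$, then $F=U(u)$ with $u=D^+Fs/\lambda$, and $D^+Gu=\lambda u$. So $\lambda\in[2/\kappa,2]$ by (1.2).

The PCG iterate minimizes $\frac12u^TGu-b^Tu$ on the span of the vectors $(D^+G)^iD^+b$, $0\leqslant i<\ell$. By [18, Lemma 2.1], this quadratic equals $\frac14(\|E+U(u)\|_F^2-\|E\|_F^2)$. Since $b=-Es$, (2.2) shows that $U$ maps the span onto that of $\mathcal TE,\ldots,\mathcal T^\ell E$. Q.E.D.

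Let $w$ be the measure that assigns to each positive eigenvalue of $\mathcal T$ the squared norm of the corresponding component of $E$. Then $p$ minimizes $\int p^2dw$.

If $w$ has more than $\ell$ atoms, $p$ is the orthogonal polynomial of degree $\ell$ for $\lambda\,dw(\lambda)$, normalized by $p(0)=1$. Otherwise we take $p=\prod(1-\lambda/\lambda_i)$, the product being over the atoms. We call $p$ the residual polynomial. In both cases its zeros lie in $[2/\kappa,2]$, and
$$\int pv\,dw=v(0)\int p^2dw\qquad\text{if }\deg v\leqslant\ell.\tag{2.3}$$

We need an inequality of Remez type; compare [6]. The proof uses the classical comb map [7]. It also uses the following form of Koebe's theorem [14, Chapter 1]: the values omitted by a function $cz+O(1)$ that is analytic and univalent in $|z|>1$ form a set of diameter at most $4|c|$.

**LEMMA 2.2.** *Let $Q$ be a real polynomial of degree $\ell$ with $(-1)^iQ(\xi_i)\geqslant1$ at points $\xi_0<\cdots<\xi_\ell$ of $[1,\kappa]$. Put $g=\ell^{-1}\log|Q+\sqrt{Q^2-1}|$, with the root chosen so that $g\geqslant0$. Then*
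$$\cosh\frac{g(\xi)}2\leqslant\sqrt{\kappa-1}\,\sinh\frac{g(0)}2\qquad\text{for all }\xi\in[1,\kappa].$$

*Proof.* For $-1<t<1$, the polynomial $Q-t$ has $\ell$ zeros in $(\xi_0,\xi_\ell)$. Hence $S=Q^{-1}([-1,1])$ lies in $[1,\kappa]$. The continuous function $g$ is the Green function of the complement of $S$ with pole at infinity [15]. Thus it is the real part of
$$\Phi(z)=\log c+\int\log(t-z)\,d\nu(t),$$
where $c>0$, $\nu$ is a probability measure on $S$, and the logarithm is the principal one. The function $\psi=e^\Phi$ extends analytically to $\Omega=\mathbf C\setminus[1,\kappa]$. There $|\psi|>1$, and $\psi(z)=-cz+O(1)$ at infinity.

In the upper half-plane $\operatorname{Im}\Phi'<0$, so $\Phi$ is injective there. Also $-\pi<\operatorname{Im}\Phi<0$. Hence $\psi$ maps each of the upper and lower half-planes injectively into the other. It is positive and strictly monotone on $(-\infty,1)$, and negative and strictly monotone on $(\kappa,\infty)$. So $\psi$ is univalent in $\Omega$. The same is then true of
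$$F_\omega=\omega\psi+(\omega\psi)^{-1},\qquad|\omega|=1,$$
and $F_\omega$ omits $[-2,2]$.

Let $z\to\xi$ in $\Omega$ along a sequence on which $\psi$ converges, and choose $\omega$ so that $\omega\psi(z)\to e^{g(\xi)}$. Then $2\cosh g(\xi)$ is a boundary value of the univalent function $F_\omega$, so it is omitted. The domain $\Omega$ is the image of $|z|>1$ under a conformal map with leading coefficient $(\kappa-1)/4$. Koebe's theorem therefore gives
$$2\cosh g(\xi)+2\leqslant c(\kappa-1).\tag{2.4}$$

Next, $-F_1$ maps the upper half-plane into itself and is $cz+O(1)$ at infinity. On $(-\infty,1)$ it is real and equals $-2\cosh g$. By the Nevanlinna representation, its derivative there is at least $c$. Integration over $(0,1)$ gives
$$2\cosh g(0)-2\geqslant c.\tag{2.5}$$
The result follows from (2.4) and (2.5). Q.E.D.

The next theorem holds for any conjugate gradient iteration, after scaling the spectrum. Either every eigencomponent of the error is at least halved, or the error has decreased at the Chebyshev rate for condition number $\kappa-1$.

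**THEOREM 2.3.** *Let $\kappa>2$. Let $w$ be a finitely supported positive measure on $[2/\kappa,2]$ of mass $W$, with residual polynomial $p$, and put $R=\int p^2dw$. If $|p|>\frac12$ at some point of $[2/\kappa,2]$, then*
$$R\leqslant C_\kappa^2\gamma^{-2\ell}W,\qquad C_\kappa=4^{1+2\sqrt{\kappa-1}/(\kappa-2)}.$$

*Proof.* Scale the interval to $[1,\kappa]$, and let $|p(\xi)|>\frac12$. We may assume $R>0$, so that $w$ has at least $\ell+1$ atoms. Replacing $w$ by its Gauss rule with nodes $\xi_0<\cdots<\xi_\ell$ changes none of $p$, $R$ and $W$. (Measures with $\ell+1$ atoms play a similar role in Greenbaum [8].)

The $i$th Lagrange polynomial for these nodes has sign $(-1)^i$ at zero. Taking it for $v$ in (2.3) shows that $(-1)^ip(\xi_i)>0$.

Let $Q_0$ interpolate $(-1)^i$ at the nodes, and put $\Gamma=\sqrt{W/R}\geqslant1$. By (2.3) and the Cauchy–Schwarz inequality,
$$0<Q_0(0)=R^{-1}\int|p|\,dw\leqslant\Gamma.$$
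Both $Q_0$ and $Q_0+\Gamma p$ satisfy the hypothesis of Lemma 2.2, and their values at zero lie in $(1,2\Gamma]$. One of them, say $Q$, has $|Q(\xi)|\geqslant\Gamma/4$.

Put $h=\ell^{-1}\log(4\Gamma)$ and $\varepsilon=\ell^{-1}\log4$. Since $e^{\ell g(0)}\leqslant2Q(0)$ and $e^{\ell g(\xi)}\geqslant|Q(\xi)|$, we have $g(0)\leqslant h\leqslant g(\xi)+2\varepsilon$. By Lemma 2.2,
$$\cosh\frac h2\leqslant e^\varepsilon\cosh\frac{g(\xi)}2\leqslant e^\varepsilon\sqrt{\kappa-1}\,\sinh\frac h2 .$$
The function $\chi(t)=\log\coth(t/2)$ is a decreasing involution of $(0,\infty)$, with derivative $-1/\sinh t$. Hence
$$h\geqslant\chi\big(\log\sqrt{\kappa-1}+\varepsilon\big)\geqslant\log\gamma-\frac{2\sqrt{\kappa-1}}{\kappa-2}\,\varepsilon .$$
This says that $\Gamma\geqslant\gamma^\ell/C_\kappa$. Q.E.D.

For each block $j$ define
$$\|E\|_{(j)}^2=\|E^j\|_F^2+\eta^2\|E\|_F^2,\qquad\eta^2=\kappa C_\kappa^2\gamma^{-2\ell}.$$

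**COROLLARY 2.4.** *Let $\kappa>2$. Under the hypotheses of Lemma 2.1, for every $j$,*
$$\|B_+-M\|_{(j)}^2\leqslant\|B-M\|_{(j)}^2-\frac34\,\frac{\|b^j\|^2}{\|s^j\|^2},\tag{2.6}$$
*where the quotient is zero if $s^j=0$. For the exact update this holds with $\eta=0$.*

*Proof.* Write $w=\sum_jw_j$, where $w_j$ belongs to block $j$ and has mass $W_j$. The update changes $\|E^j\|_F^2$ by $\int p^2dw_j-W_j$. By Theorem 2.3, this is at most
$$-\tfrac34W_j+C_\kappa^2\gamma^{-2\ell}W.$$
Comparing $p$ with $1-\lambda/2$ shows that $\|E\|_F^2$ decreases by at least $W/\kappa$. After multiplication by $\eta^2$, this cancels the second term. Finally, (2.2) gives
$$W_j\geqslant\tfrac12\langle\mathcal TE^j,E^j\rangle\geqslant\|b^j\|^2/\|s^j\|^2,$$
because $D_{ii}\leqslant\|s^j\|^2$ in block $j$, and $b_i=0$ when $D_{ii}=0$. For the exact update $\int p^2dw=0$. Q.E.D.

**3. Local Convergence Results.** We write $H_*=H(x_*)$ and $\|v\|_*=\|H_*v\|$.

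**THEOREM 3.1.** *Let $K$ consist of $N$ copies of $K_0$, with $\kappa=\kappa(K_0)>2$. Let $f$ be twice continuously differentiable with Hessian structure $K$. Assume that $\nabla f(x_*)=0$, that $\|H_*\|,\|H_*^{-1}\|\leqslant\mu$, and that*
$$\|H(x)-H_*\|_F\leqslant L\|x-x_*\|\quad\text{whenever }\|x-x_*\|\leqslant\mu^2\|x_0-x_*\|.$$
*Let $0\leqslant\theta_k\leqslant\theta<r<1$. There are $c,C>0$, depending only on $\kappa,\mu,\theta,r$, with the following property. If*
$$\sigma\equiv\|B_0-H_*\|_b+\gamma^{-\ell}\|B_0-H_*\|_F+L\|x_0-x_*\|\leqslant c,\tag{3.1}$$
*then in every run of* QN($\ell$) *the matrices $B_k$ are nonsingular and*
$$\|x_{k+1}-x_*\|_*\leqslant r\|x_k-x_*\|_*.\tag{3.2}$$
*If $\theta_k\to0$, the convergence is superlinear. If the steps are exact, then*
$$\|x_k-x_*\|\leqslant\big(C\sigma/\sqrt k\big)^k\|x_0-x_*\|,\qquad k\geqslant1.\tag{3.3}$$
*For the exact update the same holds without the middle term in* (3.1).

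*Proof.* The letter $C$ denotes constants with the stated dependence. Put $M_i=\int_0^1H(x_i+ts_i)\,dt$, so that $M_i\in\mathcal S$ and $M_is_i=y_i$.

Assume (3.2) for all indices below $k$. Since $\eta\leqslant\sqrt\kappa\,C_\kappa$, we have $\|M_i-H_*\|_{(j)}\leqslant C\sigma r^i$ for $i<k$. By (2.6) and the triangle inequality,
$$\|B_k-H_*\|_{(j)}\leqslant\|B_0-H_*\|_{(j)}+2\sum_{i<k}\|M_i-H_*\|_{(j)}\leqslant C\sigma .\tag{3.4}$$
This holds for every $j$, so $\|B_k-H_*\|\leqslant C\sigma$. For small $c$ it follows that $\|B_k^{-1}\|\leqslant2\mu$ and $\|s_k\|\leqslant C\|x_k-x_*\|$. The identity
$$H_*(x_{k+1}-x_*)=r_k+[H_*(x_k-x_*)-\nabla f(x_k)]-(B_k-H_*)s_k$$
now gives $\|x_{k+1}-x_*\|_*\leqslant(\theta+C\sigma)\|x_k-x_*\|_*$. For small $c$ this proves (3.2) by induction.

Put $t_{jk}=\|b_k^j\|/\|s_k^j\|$. By (2.6), (3.4) and $\|M_{k+1}-M_k\|_{(j)}\leqslant C\sigma r^k$,
$$\|B_{k+1}-M_{k+1}\|_{(j)}^2\leqslant\|B_k-M_k\|_{(j)}^2-\tfrac34t_{jk}^2+C\sigma^2r^k .$$
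Hence $\sum_kt_{jk}^2\leqslant C\sigma^2$ for each $j$. Since $\nabla f(x_{k+1})=r_k+b_k$, the convergence is superlinear if $\theta_k\to0$.

For exact steps, $\|\nabla f(x_{k+1})^j\|\leqslant2\mu t_{jk}\|\nabla f(x_k)^j\|$. The arithmetic-geometric mean inequality gives
$$\|\nabla f(x_k)^j\|\leqslant(C\sigma/\sqrt k)^k\|\nabla f(x_0)^j\|.$$
Square and sum over $j$. Along the run, gradient and error have norms within a constant factor of each other, so (3.3) follows. Q.E.D.

The usual Chebyshev estimate, used in place of Theorem 2.3, would give only the base $(\sqrt\kappa+1)/(\sqrt\kappa-1)$ in (3.1). For $\kappa=3$ this is $3.73\ldots$, while $\gamma=5.82\ldots$.

The condition $\kappa>2$ holds exactly when the graph of $K_0$ has an induced path on three vertices. Indeed, if $s$ is the indicator vector of such a path, then $Z(ss^T)$ has the eigenvalue $1-\sqrt2<0$. If there is no such path, the components are full and $D\preceq G$. In that case the zeros of $p$ lie in $[1,2]$, so $|p|\leqslant1$ on $[0,2]$ and (2.1) never increases the error of a block.

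**4. Lower Bounds.** In this section $f(x)=\frac12\|x\|^2$ and $E_k=B_k-I$, so that $E_{k+1}=p_k(\mathcal T_{s_k})E_k$. We fix $K_0$ with $\kappa=\kappa(K_0)>2$, and $\gamma$ is given by (1.3). Let $\widehat K_0$ be $K_0$ with an additional full row and column, of index $0$. We treat two settings together.

(I) The blocks have structure $K_0$, and the $\theta_k$ are any prescribed positive numbers.

(II) The blocks have structure $\widehat K_0$, and the steps are exact.

The error in the first block will be an eigenmatrix of $\mathcal T$ for the eigenvalue $2$. The other blocks are hidden from PCG until prescribed times, at which they dictate $p_k$. We first find eigenmatrices for them.

**LEMMA 4.1.** *For the structure $K_0$, every $\lambda\in(2/\kappa,2]$ is an eigenvalue of $\mathcal T_s$ for some $s$.*

*Proof.* By (2.2) it suffices to find $s,u$ with $Gu=\lambda Du\neq0$, since $U(u)$ is then an eigenmatrix. Let $i,h,j$ be an induced path, and let $e_i$ denote the unit vectors. For $\lambda=1$ take $s=e_i$, $u=e_h$. The choice $s=e_i+te_h+e_j$, $u=e_i-e_j$ gives $\lambda=1+1/(1+t^2)$, which covers $(1,2]$.

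Let $2/\kappa<\lambda<1$. By the definition of $\kappa$, we have $u^TGu<\lambda u^TDu$ for some $s,u$. After a perturbation and sign changes, we may assume that $s$ is positive. On the other hand, for $s=(t,t^2,\ldots,t^d)$ with $0<t<1$, the matrix $D^{-1/2}GD^{-1/2}$ has diagonal entries at least $1$ and other entries in $[0,t]$. Its least eigenvalue exceeds $\lambda$ for small $t$. The least eigenvalue is continuous on the positive orthant, so it takes the value $\lambda$. Q.E.D.

In setting (I) a block can be hidden by taking no step in it. In setting (II) the extra variable does this.

**LEMMA 4.2.** *Let $\mathcal T_{\bar s}P=\lambda P\neq0$ for the structure $K_0$, with $\|P\|_F\leqslant\frac14$, and put $\widehat P=\operatorname{diag}(0,P)$. Let $\tau\geqslant0$ be an integer and let $\zeta>0$. There are starting values $x_0,E_0$ for one block of structure $\widehat K_0$ with the following property.*

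*Let the steps be exact and let $E_{k+1}=p_k(\mathcal T_{s_k})E_k$. Here the $p_k$ are any polynomials of degree at most $\ell$ with $p_k(0)=1$, $|p_k(2)|\geqslant\frac12$, and all zeros in $[2/(d+1),2]$. Then*
$$\|E_k-\widehat P\|_F\leqslant\zeta\ \ (k\leqslant\tau),\qquad\|\mathcal T_{s_k}E_k\|_F\leqslant\zeta\ \ (k<\tau),\qquad\|\mathcal T_{s_\tau}E_\tau-\lambda E_\tau\|_F\leqslant\zeta .$$

*Proof.* The map $s\mapsto\mathcal T_s\widehat P$ is continuous at $e_0$, where $D=I$, and vanishes there. It is also continuous at $(0,\bar s)$, with value $\lambda\widehat P$. Indeed, $P$ is in the range of $U$, so any row with $D_{ii}=0$ at this point is a zero row of $\widehat P$.

Let $P'=P+\zeta'I$ be nonsingular, with $\zeta'$ sufficiently small. Since $\|\mathcal T_s\|\leqslant2$, it suffices to find starting values, depending on $\varepsilon$, such that as $\varepsilon\to0$, uniformly in the $p_k$:

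- $E_k\to\operatorname{diag}(0,P')$ for $k\leqslant\tau$;
- the line spanned by $s_k$ tends to that of $e_0$ for $k<\tau$, and to that of $(0,\bar s)$ for $k=\tau$.

Put $J=(I+P')^{-1}P'$ and $\rho_k=\varepsilon^{2(\tau-k)-1}$, and take
$$E_0=\operatorname{diag}(\varepsilon^2,P'),\qquad s_0=(1,\rho_0J^{-\tau}\bar s),\qquad x_0=-(I+E_0)s_0.$$
This settles the case $\tau=0$. In general, exact steps satisfy $s_{k+1}=B_{k+1}^{-1}E_ks_k$. We claim that for $k<\tau$ the step $s_k$ is a nonzero multiple of a vector $(1,v)$, and
$$E_k=\begin{pmatrix}a&O(\varepsilon^2\rho_k)\\O(\varepsilon^2\rho_k)&P'+O(\varepsilon^2)\end{pmatrix},\qquad v=\alpha\rho_k\big(J^{k-\tau}\bar s+O(\varepsilon^2)\big),\tag{4.1}$$
where $|a|/\varepsilon^2$ and $|\alpha|$ lie between positive constants. The constants do not depend on $\varepsilon$ or on the $p_k$, whose coefficients are bounded.

The claim holds for $k=0$. Assume it for $k$, and write $\rho=\rho_k\leqslant\varepsilon$, $s=(1,v)$ and $p_k(t)=1-t\varphi(t)$. Then
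$$E_ks=\big(a+O(\rho^2),\ P'v+O(\varepsilon^2\rho)\big).$$
We have $D=I+O(\rho^2)$. The matrix $D^{-1}G$ differs from $\operatorname{diag}(2,I)$ by $O(\rho^2)$ in the two diagonal blocks and by $O(\rho)$ in the others. Perturbations of this form are preserved under sums and products. Hence
$$u\equiv\varphi(D^{-1}G)D^{-1}E_ks=\big(\varphi(2)a+O(\rho^2),\ O(\rho)\big).$$
By (2.2),
$$E_{k+1}=E_k-U(u)=\begin{pmatrix}p_k(2)a+O(\rho^2)&O(\rho)\\O(\rho)&P'+O(\varepsilon^2)\end{pmatrix},$$
and consequently
$$B_{k+1}^{-1}E_ks=\big(a+O(\varepsilon^4+\rho^2),\ Jv+O(\varepsilon^2\rho)\big).\tag{4.2}$$
If $k\leqslant\tau-2$, then $\rho^2\leqslant\varepsilon^6$ and $\rho=\varepsilon^2\rho_{k+1}$, so (4.1) holds for $k+1$. If $k=\tau-1$, then (4.2) is $\alpha\varepsilon(0,\bar s)+O(\varepsilon^2)$, and $E_\tau=\operatorname{diag}(0,P')+O(\varepsilon)$. Q.E.D.

We now choose the polynomials that PCG will be made to imitate.

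**LEMMA 4.3.** *There are constants $A_0>1$ and $C_0$, depending only on $\kappa$, with the following property. For each $\ell\geqslant1$ and $h\in\{0,1\}$ there is a polynomial $q$ of degree $\ell$, with $q(0)=1$ and zeros $\lambda_1,\ldots,\lambda_\ell$ in $(2/\kappa,2)$, such that*
$$A\equiv|q(2)|=\max_{[0,2]}|q|,\qquad A=1\ \text{ if }h=0,\qquad A\geqslant A_0\ \text{ if }h=1 .$$
*Moreover, every real polynomial $v$ of degree at most $\ell$ with $v(0)=0$ satisfies*
$$\max_{[0,2]}v^2\leqslant C_0\gamma^{2\ell}\,\frac1\ell\sum_{i=1}^\ell v(\lambda_i)^2 .\tag{4.3}$$

*Proof.* Let $T_i$ be the Chebyshev polynomials. Put
$$z_*=\frac\kappa{\kappa-2}=\cosh\log\gamma,\qquad z_0=z_*+\frac h\ell,\qquad z_1=z_*+\frac{(\kappa-1)h}\ell .$$
The affine function $z(\lambda)=z_0-(z_0-1)\kappa\lambda/2$ maps $0,\,2/\kappa,\,2$ to $z_0,\,1,\,-z_1$. Take $q(\lambda)=T_\ell(z(\lambda))/T_\ell(z_0)$. Its zeros and its maximum are located as stated, and $A=T_\ell(z_1)/T_\ell(z_0)$.

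For $i\geqslant1$ and $z\geqslant z_*$,
$$\frac iz\leqslant(\log T_i)'(z)=\frac{i\tanh(i\operatorname{arccosh}z)}{\sqrt{z^2-1}}\leqslant\frac i{\sqrt{z_*^2-1}} .$$
The left inequality gives $\log A\geqslant(\kappa-2)/(z_*+\kappa-1)$ if $h=1$. The right one gives $T_i(z_1)\leqslant C\gamma^i$ for $i\leqslant\ell$, with $C$ depending only on $\kappa$.

Write $v(\lambda)=\lambda\sum_{i<\ell}c_iT_i(z(\lambda))$. Discrete orthogonality at the zeros of $T_\ell$ yields
$$\sum_ic_i^2\leqslant\frac{\kappa^2}{2\ell}\sum_iv(\lambda_i)^2 .$$
Since $|z(\lambda)|\leqslant z_1$ on $[0,2]$, the Cauchy–Schwarz inequality and a geometric sum give (4.3). Q.E.D.

*The construction.* Fix $q$ from Lemma 4.3. Choose an integer $\tau\geqslant1$, numbers $0<\alpha\leqslant\delta\leqslant\frac12$, and $V_0,\ldots,V_{\tau-1}>0$ with
$$A^{\tau-1}\alpha<1,\qquad\beta_k\equiv\frac{2C_0\gamma^{2\ell}A^{2k}\alpha^2}{V_k}\leqslant\frac12\quad(k<\tau).\tag{4.4}$$

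The first block starts from $x_0^1=e_1$ and $E_0^1=a_0e_1e_1^T$, where $0<|a_0|\leqslant\alpha$, and it takes exact steps. Since $\mathcal T_{e_1}(e_1e_1^T)=2e_1e_1^T$, we have
$$E_k^1=a_ke_1e_1^T,\qquad a_{k+1}=p_k(2)a_k,\qquad x_{k+1}^1=\frac{a_k}{1+a_k}\,x_k^1 .\tag{4.5}$$

For each $k<\tau$ and $i\leqslant\ell$ we add $\lceil4V_k/(\ell\delta^2)\rceil$ identical blocks, said to be *released at time $k$*. Lemma 4.1 provides them with a pair $\bar s,P$ such that $\mathcal T_{\bar s}P=\lambda_iP$. Scale $P$ so that the squared norms in this group add up to $V_k/\ell$. Then $\|P\|_F\leqslant\delta/2$. Let $\varepsilon>0$ be a further parameter.

- In setting (I), such a block starts at zero with error $P$. It takes the step $\varepsilon\bar s$ at time $k$, and the step zero at the other times up to $\tau$.
- In setting (II), it starts from the values of Lemma 4.2 for the time $k$ and a small $\zeta$, with the starting point multiplied by $\varepsilon$.

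Any remaining blocks start at zero with zero error and stay there. The construction is thus possible whenever
$$N\geqslant1+\ell\tau+4\delta^{-2}\sum_kV_k .\tag{4.6}$$
It has $\|E_0\|_b\leqslant\delta$ if $\zeta\leqslant\delta/2$.

Neither the matrices nor the iterates of the first block depend on $\varepsilon$, which is chosen last. In setting (I) the residuals $r_k$ are $O(\varepsilon)$. So the steps up to time $\tau$ meet the prescribed tolerances for small $\varepsilon$, as long as $x_k^1\neq0$.

Let $Y_k$ be the sum of $\|E_k^j\|_F^2$ over the first block and the blocks released before time $k$. Below, $o(1)$ refers to $\zeta\to0$ and is uniform in $a_0$. These terms are absent in setting (I).

**LEMMA 4.4.** *For small $\zeta$, the matrices $B_0,\ldots,B_{\tau-1}$ are positive definite, and*
$$Y_k\leqslant A^{2k}a_0^2+o(1)\quad(k\leqslant\tau),\qquad\Big|\frac{p_k(2)}{q(2)}-1\Big|\leqslant\beta_k\quad(k<\tau).\tag{4.7}$$

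*Proof.* We have $Y_0=a_0^2$. Let $k<\tau$, and assume the first bound up to $k$ and the second below $k$. Then $|p_i(2)|\geqslant\frac12$ for $i<k$, so $x_k^1\neq0$. In setting (II), Lemma 4.2 applies up to time $k$ to the blocks released at times $\geqslant k$, since $\kappa(\widehat K_0)\leqslant d+1$. Together with (4.4), this shows that every block of $E_k$ has norm less than $1$. So $B_k$ is positive definite.

Let $v$ be any polynomial of degree at most $\ell$ with bounded coefficients. Up to $o(1)$, the operator $v(\mathcal T_{s_k})$ multiplies the error of a block released at time $k$ by the corresponding $v(\lambda_i)$. It multiplies the error of a block released later by $v(0)$, again up to $o(1)$.

In the inequality $\|p_k(\mathcal T_{s_k})E_k\|_F^2\leqslant\|q(\mathcal T_{s_k})E_k\|_F^2$, the later blocks therefore cancel up to $o(1)$. Since $q(\lambda_i)=0$, we obtain $Y_{k+1}\leqslant A^2Y_k+o(1)$.

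Now take $v=q-p_k$ and $v_*=\max_{[0,2]}|v|$. Since $v(0)=0$, (2.3) gives $\int v^2dw=\int qv\,dw$. With (4.3),
$$\frac{V_kv_*^2}{C_0\gamma^{2\ell}}-o(1)\leqslant\int v^2dw=\int qv\,dw\leqslant Av_*Y_k+o(1).$$
Hence $v_*/A\leqslant\beta_k/2+o(1)$, which proves the second bound for $k$. Q.E.D.

**THEOREM 4.5.** *There is a constant $C$, depending only on $\kappa$, such that the following holds in settings* (I) *and* (II)*. Let $\ell\geqslant1$, $0<\delta\leqslant\frac12$ and*
$$N\geqslant C\gamma^{2\ell}/\delta^2 .$$
*For every $\Lambda>1$ there are $x_0\neq0$ and $B_0$, with $\|B_0-I\|_b\leqslant\delta$ and $\|B_0-I\|_F\leqslant C\gamma^\ell$, and a run of* QN($\ell$) *in which*
$$\|x_{\tau+1}\|\geqslant\Lambda\|x_0\|\quad\text{for some }\tau\leqslant C\log(1/\delta).$$
*The matrices $B_0,\ldots,B_\tau$ are positive definite. From the same starting values, exact updates and exact steps give $\|x_k\|\leqslant\|x_0\|/\Lambda$ for all $k\geqslant2$.*

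*Proof.* Take $h=1$ in Lemma 4.3, and put $\omega=\min\{(A_0-1)/2,\,1/8\}$. Let $\tau$ be the least integer with $2A^{-\tau}\leqslant\delta$. Choose
$$\alpha=(1+\omega)A^{-\tau},\qquad V_k=C_1\gamma^{2\ell}A^{k-\tau},\qquad a_0=-t\,q(2)^{-\tau},\quad|t-1|\leqslant\omega .$$
Then $A^{\tau-1}\alpha<1$ and $\beta_k=2C_0(1+\omega)^2A^{k-\tau}/C_1$. Choose $C_1$, depending only on $\kappa$, so that $\sum\beta_k\leqslant\omega/4$. Then (4.4) holds.

We have $\sum V_k\leqslant C_1\gamma^{2\ell}/(A_0-1)$ and $\tau\leqslant1+\log(2/\delta)/\log A_0$. For a suitable $C$, these give (4.6) and the stated bounds on $\tau$ and $\|E_0\|_F$.

Fix a small $\zeta$. By (4.5) and (4.7),
$$(1-\omega/2)\,t\leqslant-a_\tau\leqslant(1+\omega/2)\,t .\tag{4.8}$$
Hence $Y_\tau-a_\tau^2\leqslant\omega t^2+o(1)<1$. So all blocks of $B_\tau$ other than the first are positive definite.

The method uses only arithmetic operations and tests for zero. By induction on these operations, $a_\tau$ agrees with a rational function of $t$ outside a finite set. This function satisfies (4.8) on all of $[1-\omega,1+\omega]$, and in particular has no pole there. It exceeds $-1$ at the left endpoint and is less than $-1$ at the right endpoint.

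Let $t$ increase to the first point where the function equals $-1$, avoiding the finite set. Then $1+a_\tau$ tends to zero through positive values. The factors $a_k/(1+a_k)$ with $k<\tau$ have modulus at least $2^{-k-1}|a_0|$. By (4.5), $\|x_{\tau+1}^1\|\to\infty$. Choose $t$ so that this norm exceeds $2\Lambda$. Since $\|x_0\|\to1$ as $\varepsilon\to0$, the assertion on QN($\ell$) follows.

With exact updates and steps, $\|E_k\|_b\leqslant\frac12$ for all $k$, and $x_{k+1}=B_k^{-1}E_kx_k$. So no $\|x_k^j\|$ increases. Also $E_1^1=0$, which gives $x_2^1=0$. Thus $\|x_k\|=O(\varepsilon)$ uniformly for $k\geqslant2$. Q.E.D.

Truncation also affects the rate. In the next theorem the bound on $N$ does not involve $\delta$, so the example can be placed inside the neighborhood required in [18].

**THEOREM 4.6.** *There is a constant $C$, depending only on $\kappa$, such that the following holds in settings* (I) *and* (II)*. If $\ell,\tau\geqslant1$, $0<\delta\leqslant\frac12$ and $N\geqslant C\tau^2\gamma^{2\ell}$, then* QN($\ell$) *has a run with $x_0\neq0$ and*
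$$\|B_k-I\|_b\leqslant\delta\quad(k\leqslant\tau),\qquad\|x_\tau\|\geqslant(\delta/7)^\tau\|x_0\| .$$

*Proof.* Take $h=0$, $a_0=\alpha=\delta/2$ and $V_k=C_0\tau\gamma^{2\ell}\delta^2$. Then $\beta_k=1/(2\tau)$, and (4.4) and (4.6) hold. For small $\zeta$, Lemmas 4.2 and 4.4 give $\|E_k\|_b\leqslant\delta$ and $|a_k|\geqslant\delta/4$ for $k\leqslant\tau$. Each factor $a_k/(1+a_k)$ in (4.5) thus has modulus at least $\delta/6$. Now take $\varepsilon$ small. Q.E.D.

Let $\delta_*(N,\ell)$ be the supremum of the $\delta\leqslant\frac12$ with the following property: every run of QN($\ell$) on $\frac12\|x\|^2$ with $N$ blocks and $\|B_0-I\|_b\leqslant\delta$ has nonsingular matrices and nonincreasing $\|x_k\|$.

**COROLLARY 4.7.** *Assume one of the following.*

(a) *The block structure is arbitrary with $\kappa>2$, and the tolerances satisfy $0<\theta_k\leqslant\frac12$.*

(b) *The steps are exact, and the graph of a block is complete tripartite with parts of sizes $m-1,\,m-1,\,1$, where $m\geqslant3$. For this structure $\kappa=m$.*

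*Then, with positive constants depending only on $\kappa$,*
$$c\min\{1,\gamma^\ell/\sqrt N\}\leqslant\delta_*(N,\ell)\leqslant C\min\{1,\gamma^\ell/\sqrt N\}.$$
*In particular, a rule $\ell=\ell(N)$ keeps $\delta_*$ bounded away from zero if and only if*
$$\ell(N)\geqslant\frac{\log N}{2\log\gamma}-O(1).\tag{4.9}$$
*In case* (b)*, condition* (4.9) *is also necessary and sufficient for a bound $\|x_k\|\leqslant(C'\delta/\sqrt k)^k\|x_0\|$ to hold for all $k\geqslant1$ whenever $\|B_0-I\|_b\leqslant\delta\leqslant c'$, with $c',C'>0$ independent of $N$.*

*Proof.* The structure in (b) is $\widehat K_0$, where the graph of $K_0$ is complete bipartite with two parts of size $m-1$. For $K_0$, take $s=(1,\ldots,1)$, and $u=1$ on one part and $u=-1$ on the other. Then $D=mI$ and $Gu=2u$. Extending $s$ and $u$ by zero shows that $\kappa(\widehat K_0)\geqslant\kappa(K_0)\geqslant m$.

For the reverse inequality we adapt the proof of [18, Theorem 2.3]. The adjacency matrix $X$ of the tripartite graph is the matrix of ones minus three diagonal blocks of ones. Hence $X\succeq-(m-1)I$. With $S=\operatorname{diag}(s_i)$ we have $G\succeq2S^2$ by [18, (2.12)], and so
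$$mG-2D=(m-2)G+2S(I+X)S\succeq2S\big((m-1)I+X\big)S\succeq0 .$$
Thus $\kappa(\widehat K_0)=\kappa(K_0)=m$.

The lower bound on $\delta_*$ is now Theorem 3.1 with $\mu=1$, $L=0$, $\theta=\frac12$, $r=\frac34$ and $\|E_0\|_F\leqslant\sqrt N\|E_0\|_b$. The upper bound is Theorem 4.5.

Condition (4.9) says that $N\gamma^{-2\ell(N)}$ is bounded. If it holds, the rate follows from (3.3). If it fails, Theorem 4.6 with $\tau>49C'^2$ contradicts the rate. Q.E.D.

The examples extend to band structures. Insert between consecutive blocks some variables whose starting values, steps and error rows are zero. These rows remain zero under $\mathcal T$, and the computation on the blocks is unchanged. If $K_0$ is tridiagonal of order three, then $\widehat K_0$ is, after reordering, pentadiagonal of order four. So Theorems 4.5 and 4.6, with $\kappa=\kappa(K_0)$, hold for the tridiagonal structure of order $4N$ with positive tolerances. They also hold for the pentadiagonal structure of order $6N$ with exact steps. We do not claim a matching convergence theorem for band structures.

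The lower bounds concern PCG applied to the whole system (1.1), as in [18], and not every approximate solver. The fixed choice $u=\frac12D^+b$ has $p(\lambda)=1-\lambda/2$ and reduces each $\|E^j\|_F^2$ by at least $W_j/\kappa$. The proof of Theorem 3.1 applies to it without the middle term of (3.1). The same is true if the blocks are known and PCG is run on each separately, in the spirit of partitioned updating [9]. The first PCG iterate differs from $\frac12D^+b$ only in its optimal step length. For $\ell=1$, it is therefore this choice of step length that reduces the tolerated error from order $1$ to order $N^{-1/2}$.

---

1. B. BECKERMANN & T. HELART, "On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients," arXiv:1707.07871, 2017.

2. C. G. BROYDEN, J. E. DENNIS, JR. & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.

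3. N. A. BUTLER & M. C. DENHAM, "The peculiar shrinkage properties of partial least squares regression," *J. Roy. Statist. Soc. Ser. B*, v. 62, 2000, pp. 585–593.

4. E. CARSON, J. LIESEN & Z. STRAKOŠ, "Towards understanding CG and GMRES through examples," arXiv:2211.00953, 2022.

5. J. E. DENNIS, JR. & H. F. WALKER, "Least-change sparse secant update methods with inaccurate secant conditions," *SIAM J. Numer. Anal.*, v. 22, 1985, pp. 760–778.

6. T. ERDÉLYI, X. LI & E. B. SAFF, "Remez- and Nikolskii-type inequalities for logarithmic potentials," *SIAM J. Math. Anal.*, v. 25, 1994, pp. 365–383.

7. A. EREMENKO & P. YUDITSKII, "Comb functions," *Contemp. Math.*, v. 578, 2012, pp. 99–118.

8. A. GREENBAUM, "Comparison of splittings used with the conjugate gradient algorithm," *Numer. Math.*, v. 33, 1979, pp. 181–194.

9. A. GRIEWANK & P. L. TOINT, "Local convergence analysis for partitioned quasi-Newton updates," *Numer. Math.*, v. 39, 1982, pp. 429–448.

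10. Q. JIN & A. MOKHTARI, "Non-asymptotic superlinear convergence of standard quasi-Newton methods," arXiv:2003.13607, 2020.

11. D. LIN, H. YE & Z. ZHANG, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.

12. B. LIU, C. LI & Z. WEN, "The minimum Q-order of BFGS with exact line search is one," arXiv:2609.00596, 2026.

13. E. S. MARWIL, *Exploiting Sparsity in Newton-Like Methods*, Ph.D. Thesis, Cornell University, 1978.

14. CH. POMMERENKE, *Univalent Functions*, Vandenhoeck & Ruprecht, Göttingen, 1975.

15. T. RANSFORD, *Potential Theory in the Complex Plane*, Cambridge Univ. Press, Cambridge, 1995.

16. A. RODOMANOV & YU. NESTEROV, "Rates of superlinear convergence for classical quasi-Newton methods," arXiv:2003.09174, 2020.

17. T. STEIHAUG, "Local and superlinear convergence for truncated iterated projections methods," *Math. Programming*, v. 27, 1983, pp. 176–190.

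18. T. STEIHAUG, "On the sparse and symmetric least-change secant update," *Math. Comp.*, v. 42, 1984, pp. 521–533.

19. P. L. TOINT, "On sparse and symmetric matrix updating subject to a linear equation," *Math. Comp.*, v. 31, 1977, pp. 954–961.
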